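\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}

\begin{document}

\begin{frontmatter}

\title{Differential Distance Correlation and a Short Proof of Its Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the main theorem of Liu and Shang (2025). It states that, under a first moment, the differential distance correlation of a random vector $\bX\in\mathbb{R}^p$ and a random variable $Y\in\mathbb{R}$ converges almost surely to a measure that characterizes both independence and functional dependence. We write $\bX$ as a function of $Y$ and independent noise. The triangle inequality lets us replace this function by a step function, and for a step function the convergence follows from a count and a fourth moment bound. The convergence proof needs no Fourier integral, no truncation, no nearest-neighbor lemma and no theory of U-statistics. We also deduce the asymptotic normality of the coefficient under independence from the classical central limit theorem, which lowers the moment assumption from the fourth moment to the first.
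\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A simple way to measure dependence is to sort a sample by one variable and see how much the other varies between consecutive observations. \citet{chatterjee2021} did this with ranks, and proved that his coefficient converges almost surely to a limit that is 0 exactly under independence and 1 exactly under functional dependence. \citet{deb2020} developed versions based on kernels and geometric graphs. With the Euclidean distance, which also underlies the distance correlation of \citet{szekely2007}, their population measure is the one studied below, and their strong consistency theorem assumes $4+\epsilon$ moments. \citet{gao2024} proved a strong law and a central limit theorem for a family of bounded discrepancies between consecutive univariate observations. \citet{liu2025} introduced the differential distance correlation, which uses the Euclidean distances between consecutive vectors. Their Theorem~1 gives its basic properties and its strong consistency under a first moment. Their Theorem~3 gives its asymptotic normality under independence and a fourth moment.

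The hard part of their main theorem is the consistency, and we know of no other proof of it in this generality. Their argument has several layers. First, the distance is written as a singular Fourier integral, which is cut off near the origin, and the error is bounded uniformly in the sample size. Second, McDiarmid's inequality is applied to the truncated integral. Third, its mean is identified through Corollary~9.9 of \citet{chatterjee2021}, which compares the values of an arbitrary measurable function at neighboring sample points and has its own chain of lemmas behind it. Finally, the denominator is handled by the strong law for U-statistics. The shortest related argument we know is that of \citet[Section~4]{majumdar2026}, for a bounded circular coefficient with non-atomic marginals. He expands the discrepancy in a Fourier series, approximates each conditional Fourier coefficient in $L^2$ by a continuous function, bounds the maximal spacing, and applies McDiarmid's inequality.

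In this paper, we leave the distance as it is and approximate the random vector instead. We write $\bX=\bg(Y,U)$ with independent noise $U$. Moving one vertex of a polygonal path by $e$ changes its length by at most $2e$, whatever the order of the vertices. Hence $\bg$ may be replaced by a step function that is close to it in $L^1$. After this one replacement, $\bX$ takes finitely many values, and its conditional law changes only a bounded number of times along the sorted sample. The unboundedness of $\bX$, the irregularity of its conditional law, the ties in $Y$ and the denominator are thus all dealt with at once.

The individual devices are known. The noise representation was used for rank statistics by \citet{gamboa2022} and \citet{kroll2024}. Proving almost sure convergence on a dense class first is standard in ergodic theory, and \citet[Lemma~4.4]{majumdar2026} already uses the fact that sorting does not affect the average approximation error. The fourth moment bound is Cantelli's. Our contribution is to apply the approximation to $\bg$ itself, so that the other layers are not needed. For the null distribution we combine the decomposition of \citet{hoeffding1948}, the blocking method of \citet{hoeffdingrobbins1948}, and a square integrability bound due to \citet[Errata]{lyons2013}; see also \citet[Lemma~3.3]{janson2019}. For ranks, the reduction to a 1-dependent sum goes back to \citet{angus1995}.

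Section~\ref{sec:ddc} states the two theorems and sets up the noise representation. Section~\ref{sec:discussion} compares the proofs, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proofs.

\section{Differential Distance Correlation}\label{sec:ddc}

\subsection{Definition and Properties}\label{subsec:definition}

Let $(\bX_i,Y_i)$, $i\ge1$, be independent copies of $(\bX,Y)\in\mathbb{R}^p\times\mathbb{R}$, and let $\|\cdot\|$ be the Euclidean norm. For $n\ge2$, choose a permutation $\pi_n$ with $Y_{\pi_n(1)}\le\cdots\le Y_{\pi_n(n)}$, and write the subscript $\pi_n(i)$ as $(i)$.

Ties may be broken by any rule that does not look at the $\bX_i$. Formally, $\pi_n$ is a measurable function of $Y_1,\dots,Y_n$ and of a random element $W$ independent of the whole sample. This covers breaking ties by index and breaking them at random. Such a convention is implicit in \citet{liu2025}, and one is necessary. Indeed, if $Y$ is Bernoulli, $X$ is an independent uniform variable, and ties are sorted by $X$, then the coefficient below tends to 1.

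\begin{definition}[\citealp{liu2025}]\label{def:ddc}
Suppose that $\bX$ is non-degenerate and $E\|\bX\|<\infty$. Let $\bX'$ be such that, given $Y$, the vectors $\bX$ and $\bX'$ are independent and identically distributed. Put
\begin{align*}
Q&=E\|\bX-\bX'\|, & Q_n&=\frac1{n-1}\sum_{i=1}^{n-1}\|\bX_{(i)}-\bX_{(i+1)}\|,\\
\Delta&=E\|\bX_1-\bX_2\|, & \hat\Delta_n&=\binom n2^{-1}\sum_{1\le i<j\le n}\|\bX_i-\bX_j\|.
\end{align*}
Then $0<\Delta<\infty$, and the population and sample coefficients are
\[
DDC(\bX,Y)=1-\frac{Q}{\Delta},\qquad DDC_n(\bX,Y)=1-\frac{Q_n}{\hat\Delta_n},
\]
with $DDC_n(\bX,Y)=0$ when $\hat\Delta_n=0$.
\end{definition}

The next result is Theorem~1 of \citet{liu2025}, except that part (iii) no longer assumes that $Y$ is non-constant.

\begin{theorem}\label{thm:main}
Let $\bX\in\mathbb{R}^p$ be non-degenerate with $E\|\bX\|<\infty$, and let $Y$ be any real random variable.
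\begin{enumerate}[label=(\roman*)]\normalfont
\item $DDC(\bX,Y)$ lies in $[0,1]$. It equals 0 if and only if $\bX$ and $Y$ are independent. It equals 1 if and only if $\bX=\boldsymbol{f}(Y)$ almost surely for some measurable $\boldsymbol{f}:\mathbb{R}\to\mathbb{R}^p$.
\item Neither $DDC$ nor $DDC_n$ changes when $(\bX,Y)$ is replaced by $(a\boldsymbol{C}\bX+\boldsymbol{b},h(Y))$, where $a\ne0$, $\boldsymbol{C}$ is an orthogonal matrix, $\boldsymbol{b}\in\mathbb{R}^p$, and $h:\mathbb{R}\to\mathbb{R}$ is strictly monotone.
\item $DDC_n(\bX,Y)\to DDC(\bX,Y)$ almost surely as $n\to\infty$.
\item For a standard bivariate normal pair $(X,Y)$ with correlation $\rho$, both $DDC(X,Y)$ and $DDC(Y,X)$ equal $1-\sqrt{1-\rho^2}$.
\end{enumerate}
\end{theorem}

In the sample version of (ii), it is understood that tied observations keep their order when $h$ is increasing and reverse it when $h$ is decreasing.

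\subsection{A Noise Representation of $DDC(\bX,Y)$}\label{subsec:noise}

We use the standard randomization lemma \citep[Lemma~3.22]{kallenberg2002}. For every probability kernel $\kappa$ from $\mathbb{R}$ to $\mathbb{R}^p$, there is a Borel function $\bg:\mathbb{R}\times[0,1]\to\mathbb{R}^p$ such that $\bg(y,U)$ has law $\kappa(y,\cdot)$ for every $y$, where $U$ is uniform on $[0,1]$. For $p=1$, one takes $\bg(y,\cdot)$ to be the quantile function.

Apply this to the conditional law of $\bX$ given $Y$. Let $Y,Y',U,U'$ be independent, with $Y'$ a copy of $Y$ and $U,U'$ uniform on $[0,1]$. Then $(\bX,\bX',Y)$ has the law of $(\bg(Y,U),\bg(Y,U'),Y)$, so
\begin{equation}\label{eq:noise}
Q=E\|\bg(Y,U)-\bg(Y,U')\|,\qquad \Delta=E\|\bg(Y,U)-\bg(Y',U')\|.
\end{equation}
Thus $DDC(\bX,Y)$ compares the effect of resampling the noise alone with that of resampling both inputs.

All our assertions, including almost sure convergence, depend only on joint laws. We may therefore assume that $\bX=\bg(Y,U)$, $\bX'=\bg(Y,U')$ and
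\begin{equation}\label{eq:sample}
\bX_i=\bg(Y_i,U_i),\qquad i\ge1,
\end{equation}
where the $U_i$ are independent uniform variables, independent of $\mathcal{G}=\sigma(W,Y_1,Y_2,\dots)$.

\subsection{Asymptotic Normality}\label{subsec:normality}

Put $A(\bx)=E\|\bx-\bX\|$ and define the doubly centered distances
\begin{equation}\label{eq:H}
H_{ij}=\|\bX_i-\bX_j\|-A(\bX_i)-A(\bX_j)+\Delta,\qquad i\ne j.
\end{equation}
Following \citet{lyons2013}, we write the distance variance in the form $(dVar(\bX))^2=E[H_{12}^2]$. Theorem~3 of \citet{liu2025} is the case $E\|\bX\|^4<\infty$ of the following result.

\begin{theorem}\label{thm:clt}
Let $\bX\in\mathbb{R}^p$ be non-degenerate and independent of $Y$, with $E\|\bX\|<\infty$. Then $dVar(\bX)$ is finite and
\[
\sqrt n\,DDC_n(\bX,Y)\xrightarrow{D}N\left(0,\frac{(dVar(\bX))^2}{\Delta^2}\right).
\]
If also $E\|\bX\|^2<\infty$, then
\begin{equation}\label{eq:dvar}
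(dVar(\bX))^2=E\|\bX_1-\bX_2\|^2-2E\big[\|\bX_1-\bX_2\|\,\|\bX_1-\bX_3\|\big]+\Delta^2.
\end{equation}
\end{theorem}

Both limit theorems therefore hold under the one moment condition that Definition~\ref{def:ddc} already requires.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:comparison} lists the ingredients of the two proofs of Theorem~\ref{thm:main}(iii). Ours takes three textbook facts as given: Kolmogorov's strong law, the randomization lemma, and the density of step functions in $L^1$. None of them concerns sorted samples. In particular, we never have to show that $Y_{(i)}$ and $Y_{(i+1)}$ are close, and atoms of $Y$ need no separate treatment.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs of strong consistency.}
\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
Task & \citet{liu2025} & This paper\\
\midrule
Reduction & Fourier integral, cutoff, iterated limit & step function, triangle inequality\\
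Mean & Chatterjee's nearest-neighbor result & counting changes of interval\\
Fluctuation & McDiarmid's inequality & fourth moment of an independent sum\\
Denominator & strong law for U-statistics & convergence of relative frequencies\\
\bottomrule
\end{tabular}
\end{table}

The other parts of Theorem~\ref{thm:main} were already short, and we prove them for completeness. For the value 0 in part (i) we use the identity of \citet{szekely2007}, as \citet{liu2025} do. For the value 1, an application of Fubini's theorem replaces their differentiation of the conditional characteristic function.

The proofs of the two limit theorems use no special property of the Euclidean norm, so they apply to every norm on $\mathbb{R}^p$. On the other hand, our counting step uses the order of the real line, so it does not cover the graph-based estimators of \citet{deb2020} for multivariate $Y$.

\section{Conclusion}\label{sec:conclusion}

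The strong consistency of the differential distance correlation reduces, by the triangle inequality, to the case in which $\bX$ is a step function of $Y$ and independent noise, and that case is elementary. Its null distribution reduces to the central limit theorem for independent and identically distributed variables. A first moment of $\bX$ suffices for both results, with no assumption on the law of $Y$.

\section*{Appendix}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:main}]
\mbox{}

\noindent(i) The integral $\int_{\mathbb{R}^p}(1-\cos\langle\bt,\bx\rangle)\|\bt\|^{-p-1}d\bt$ is finite, and as a function of $\bx$ it is invariant under orthogonal maps and homogeneous of degree one. It therefore equals $c_p\|\bx\|$ for a constant $c_p>0$. Consider the continuous function
\[
V(\bt)=E\cos\langle\bt,\bX-\bX'\rangle-E\cos\langle\bt,\bX_1-\bX_2\rangle
=E\left|E[e^{\mathrm{i}\langle\bt,\bX\rangle}\mid Y]-E e^{\mathrm{i}\langle\bt,\bX\rangle}\right|^2 .
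\]
Tonelli's theorem, applied to $\Delta$ and to $Q$, gives
\[
c_p(\Delta-Q)=\int_{\mathbb{R}^p}V(\bt)\|\bt\|^{-p-1}d\bt .
\]
Hence $0\le Q\le\Delta$, and $Q=\Delta$ if and only if $V\equiv0$. Independence clearly gives $V\equiv0$. Conversely, $V\equiv0$ makes the joint characteristic function of $(\bX,Y)$ factorize, which gives independence.

If $\bX=\boldsymbol{f}(Y)$ almost surely, then also $\bX'=\boldsymbol{f}(Y)$ almost surely, so $Q=0$. If $Q=0$, then by \eqref{eq:noise} and Fubini's theorem there is a $u\in[0,1]$ with $E\|\bX-\bg(Y,u)\|=0$, and we take $\boldsymbol{f}=\bg(\cdot,u)$.

\medskip
\noindent(ii) The map $\bx\mapsto a\boldsymbol{C}\bx+\boldsymbol{b}$ multiplies all distances by $|a|$. The variable $h(Y)$ generates the same $\sigma$-field as $Y$. It sorts the sample in the same or the reverse order, and reversal does not change $Q_n$.

\medskip
\noindent(iii) Keep the $Y_i$, $U_i$ and $\pi_n$ fixed, and regard $Q$, $\Delta$, $Q_n$ and $\hat\Delta_n$ as functionals of $\bg$ through \eqref{eq:noise} and \eqref{eq:sample}. Since $\Delta>0$ for non-degenerate $\bX$, it suffices to prove the following lemma.

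\begin{lemma}\label{lem:slln}
For every Borel function $\bg:\mathbb{R}\times[0,1]\to\mathbb{R}^p$ with $E\|\bg(Y,U)\|<\infty$, we have $Q_n(\bg)\to Q(\bg)$ and $\hat\Delta_n(\bg)\to\Delta(\bg)$ almost surely.
\end{lemma}

\begin{proof}
\textit{Part 1. Reduction to step functions.} A step function is a finite linear combination, with coefficients in $\mathbb{R}^p$, of indicators of products of two intervals. Step functions are dense in $L^1$ of the law of $(Y,U)$, because finite unions of such rectangles form an algebra that generates the Borel sets. Given $\varepsilon>0$, choose a step function $\bs$ such that the independent and identically distributed variables
\[
e_i=\|\bg(Y_i,U_i)-\bs(Y_i,U_i)\|
\]
have mean at most $\varepsilon$.

Replacing $\bg$ by $\bs$ changes $\|\bX_i-\bX_j\|$ by at most $e_i+e_j$. Each index lies in at most two consecutive pairs, and in $n-1$ of all the pairs. So $Q_n$ and $\hat\Delta_n$ each change by at most
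\[
\frac{2}{n-1}\sum_{i=1}^n e_i ,
\]
which tends almost surely to $2E[e_1]\le2\varepsilon$ by the strong law. By \eqref{eq:noise}, $Q$ and $\Delta$ each change by at most $2\varepsilon$. If the lemma holds for $\bs$, it follows that
\[
\limsup_{n\to\infty}|Q_n(\bg)-Q(\bg)|\le4\varepsilon,\qquad
\limsup_{n\to\infty}|\hat\Delta_n(\bg)-\Delta(\bg)|\le4\varepsilon
\]
almost surely. Letting $\varepsilon\to0$ along a sequence, we see that it is enough to treat step functions.

\smallskip
\textit{Part 2. Step functions.} Let $\bg$ be a step function. Its range is a finite set, say of diameter $M$. Moreover, $\mathbb{R}$ splits into finitely many intervals, say $k$ (single points allowed), on each of which the function $\bg(y,\cdot)$ does not depend on $y$.

Let $P_n(\bx)$ be the relative frequency of the value $\bx$ among $\bX_1,\dots,\bX_n$. By the strong law,
\[
\hat\Delta_n=\frac{n}{n-1}\sum_{\bx,\bx'}\|\bx-\bx'\|\,P_n(\bx)P_n(\bx')\longrightarrow\Delta\quad\text{almost surely.}
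\]

For $Q_n$, put $D_{n,i}=\|\bX_{(i)}-\bX_{(i+1)}\|$ and $q(y)=E\|\bg(y,U)-\bg(y,U')\|$. Both lie in $[0,M]$. Given $\mathcal{G}$, the permutation $\pi_n$ is fixed, so $U_{(1)},\dots,U_{(n)}$ are independent and uniform. Hence $E[D_{n,i}\mid\mathcal{G}]=q(Y_{(i)})$ whenever $Y_{(i)}$ and $Y_{(i+1)}$ lie in the same interval. A sorted sequence changes interval at most $k-1$ times. Allowing also for the last term $q(Y_{(n)})$, we get
\[
\left|\sum_{i=1}^{n-1}E[D_{n,i}\mid\mathcal{G}]-\sum_{i=1}^{n}q(Y_i)\right|\le kM .
\]
By the strong law, $E[Q_n\mid\mathcal{G}]\to E[q(Y)]=Q$ almost surely.

Finally, let $S_n$ be the sum of $D_{n,i}-E[D_{n,i}\mid\mathcal{G}]$ over the odd $i<n$. Given $\mathcal{G}$, its terms are centered and bounded by $M$. They are also independent, being functions of disjoint pairs $(U_{(i)},U_{(i+1)})$. In the expansion of $S_n^4$, a product has mean zero unless its four indices match in pairs, so $E[S_n^4]\le3n^2M^4$. Thus $\sum_n(S_n/n)^4$ has finite mean, and $S_n/n\to0$ almost surely. The same holds for the sum over even $i$. Therefore $Q_n-E[Q_n\mid\mathcal{G}]\to0$ almost surely.
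\end{proof}

\noindent(iv) We may write $X=\rho Y+\sqrt{1-\rho^2}\,Z$ and $X'=\rho Y+\sqrt{1-\rho^2}\,Z'$, where $Y,Z,Z'$ are independent standard normal variables. Then $Q=\sqrt{1-\rho^2}\,E|Z-Z'|=\sqrt{1-\rho^2}\,\Delta$. The pair $(Y,X)$ has the same law as $(X,Y)$, so it gives the same value.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:clt}]
By independence, $\pi_n$ is independent of $(\bX_1,\dots,\bX_n)$. So $(\bX_{(1)},\dots,\bX_{(n)})$ has the same law as $(\bX_1,\dots,\bX_n)$. Since $\hat\Delta_n$ is symmetric in the observations, we may assume that $\pi_n$ is the identity. Write $v=E[H_{12}^2]$ and $A_i=A(\bX_i)$.

\smallskip
\textit{Part 1. The $H_{ij}$ are square integrable and orthogonal.} Let $K=\|\bX_1\|+\|\bX_2\|-\|\bX_1-\bX_2\|$. The triangle inequality gives $0\le K\le2\min(\|\bX_1\|,\|\bX_2\|)$, so
\[
E[K^2]\le4E\big[\|\bX_1\|\,\|\bX_2\|\big]=4(E\|\bX\|)^2<\infty .
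\]
Since $H_{12}=E[K\mid\bX_1]+E[K\mid\bX_2]-K-E[K]$, we get $v<\infty$.

By \eqref{eq:H}, integrating $H_{ij}$ over either of its two arguments gives zero. Of two distinct pairs, one contains an index missing from the other, so the $H_{ij}$ with $i<j$ are centered and orthogonal. If $E\|\bX\|^2<\infty$, the four terms of
\[
\|\bX_1-\bX_2\|=H_{12}+(A_1-\Delta)+(A_2-\Delta)+\Delta
\]
are orthogonal as well. Then $E\|\bX_1-\bX_2\|^2=v+2E[A_1^2]-\Delta^2$, which is \eqref{eq:dvar}.

\smallskip
\textit{Part 2. The leading term.} Put $T_m=\sum_{i=1}^{m}H_{i,i+1}$ and $\bar A_n=n^{-1}\sum_{i=1}^nA_i$. Substituting \eqref{eq:H} into Definition~\ref{def:ddc} gives
\[
\hat\Delta_n-Q_n=-\frac{T_{n-1}}{n-1}+\binom n2^{-1}\sum_{i<j}H_{ij}+\frac{A_1+A_n-2\bar A_n}{n-1}.
\]
The second term has mean square $v/\binom n2$, and the third has absolute mean at most $4\Delta/(n-1)$. Both are $o_p(n^{-1/2})$. Also $\hat\Delta_n\to\Delta>0$ by Lemma~\ref{lem:slln}. By Slutsky's theorem, it remains to show that $T_m/\sqrt m\xrightarrow{D}N(0,v)$.

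\smallskip
\textit{Part 3. Blocking.} Fix $k\ge2$, let $r=\lfloor m/k\rfloor$, and write
\[
T_m=\sum_{j=1}^rB_j+R_m,\qquad B_j=\sum_{i=(j-1)k+1}^{jk-1}H_{i,i+1}.
\]
The $B_j$ depend on disjoint blocks of $k$ observations. They are independent and identically distributed, with mean zero and variance $(k-1)v$. By the classical central limit theorem, $m^{-1/2}\sum_{j=1}^rB_j\xrightarrow{D}N(0,(1-1/k)v)$. The remainder consists of $m-r(k-1)$ orthogonal terms, so $E[R_m^2]/m\to v/k$. Hence, for every real $t$,
\[
\limsup_{m\to\infty}\left|Ee^{\mathrm{i}tT_m/\sqrt m}-e^{-(1-1/k)vt^2/2}\right|\le|t|\sqrt{v/k}.
\]
Letting $k\to\infty$ shows that $T_m/\sqrt m\xrightarrow{D}N(0,v)$.
\end{proof}

\end{document}
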